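# Sharp Limits for Newton-type Methods on Trees and Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinta's Newton-type methods solve $n$ equations on a metric space, with invertibly compatible mappings in place of invertible matrices. We determine when such mappings exist and how well conditioned they can be. The results concern $n\ge2$ and compact geodesic spaces that are trees or are purely 2-unrectifiable, a class that includes all finite connected networks. On such a space, an invertibly compatible mapping exists if and only if some probability measure $m$ satisfies
$$\int_0^1 m(B(x,r))^{-1/n}\,dr<\infty\quad\text{at every point }x.$$
The same kind of integral gives the optimal condition number, up to universal constants when residuals are measured in the maximum norm. For two equations on the $N\times N$ grid network, the optimum has order $\log N$. We also construct trees of zero $n$-dimensional Hausdorff measure on which the framework has no method with $n$ equations. The proof characterizes the purely 2-unrectifiable Lipschitz images of $[0,1]^n$.

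## Algebra

The super-linear convergence theorem and the Kantorovich theorem of [9] are formulated on complete metric spaces, and networks are proposed there as an application. Both theorems rely on the following notion. Throughout, $n\ge 2$, $\|\cdot\|$ is a norm on $\mathbb R^n$, and $(\mathbb M,d)$ has at least two points.

**Definition 1** ([9, Definition 1], [10, Definition 2.2]) *Let $H:\mathbb M\times\mathbb M\to\mathbb R^n$ vanish on the diagonal. It is* invertibly compatible *if there are $H^{-1}:\mathbb M\times\mathbb R^n\to\mathbb M$ and $c<\infty$ such that $H^{-1}(x,0)=x$ and*
$$d(H^{-1}(x,v),H^{-1}(y,w))\le c\,\|v-w-H(x,y)\|\tag{1}$$
*for all $x,y,v,w$. The least such $c$ is written $\|H^{-1}\|$, and these mappings form the set $GS_n(\mathbb M)$.*

The normalization $H^{-1}(x,0)=x$ is implicit in [9] and explicit in [10]. When $\mathbb M$ has finite diameter $D$, we define the *condition number*
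$$\operatorname{cond}(H)=\frac{\|H^{-1}\|\,\sup_{x,y}\|H(x,y)\|}{D}.$$
It does not change when $H$ or $d$ is rescaled. The constants $B$ and $M^*$ of [9, Theorem 2] satisfy $BM^*\ge\operatorname{cond}(HF(x^0))$, so our lower bounds also apply to their product.

**Proposition 1** *If $H\in GS_n(\mathbb M)$ and $x\in\mathbb M$, then $\varphi=H^{-1}(x,\cdot)$ is $\|H^{-1}\|$-Lipschitz and $\varphi(H(x,y))=y$ for all $y$. Conversely, let $\varphi:\mathbb R^n\to\mathbb M$ be a 1-Lipschitz surjection with a right inverse $s$. Then*
$$H(x,y)=s(y)-s(x),\qquad H^{-1}(x,v)=\varphi(s(x)+v)$$
*defines an element of $GS_n(\mathbb M)$ with $\|H^{-1}\|\le1$.*

*Proof.* For the first part, use (1) once with $y=x$, and once with $v=H(x,y)$ and $w=0$. The second part follows by substitution. ∎

**Definition 2** *Let $F:\mathbb M\to\mathbb R^n$ and $F(\bar x)=0$. A* regular Newton differential *at $\bar x$ is a family $H_x\in GS_n(\mathbb M)$, defined for $x$ near $\bar x$, with $\sup_x\|H_x^{-1}\|<\infty$ and*
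$$\|F(x)+H_x(x,\bar x)\|=o(d(x,\bar x))\quad\text{as }x\to\bar x.$$

This is the hypothesis of [9, Theorem 1] for a single-valued differential. By (1), it makes the iteration $x\mapsto H_x^{-1}(x,-F(x))$ locally super-linearly convergent. We have chosen the sign of $H_x$ to agree with (1). The choice affects no statement below, since $GS_n(\mathbb M)$ is invariant under $H\mapsto-H$. Taking $v=w=0$ in (1) shows that a regular Newton differential forces the *error bound* $\|F(x)\|\ge c\,d(x,\bar x)$ near $\bar x$, for some $c>0$.

## Majorizing Measures

Balls $B(x,r)$ are closed, and measures are Borel probability measures.

**Definition 3** *For a measure $m$ and a compact metric space $K$, put*
$$G_m(x,R)=\int_0^R m(B(x,r))^{-1/n}\,dr,\qquad \Gamma_n(K)=\inf_m\ \sup_{x\in K}G_m(x,\operatorname{diam}K),$$
*where the infimum is over measures on $K$.*

This is the Fernique–Talagrand majorizing measure functional for the Young function $t^n$; see [3, 11]. Let $\mathcal N(K,r)$ be the least number of sets of diameter at most $r$ that cover $K$.

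We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [6] in the following form. *Let $X$ be finite and let $Z_x$, $x\in X$, be closed sets of measures on $X$. If each measure $\mu$ lies in $Z_x$ for some $x$ with $\mu(x)>0$, then $\bigcap_xZ_x\ne\emptyset$.*

The next lemma collects standard facts. Part (c) goes back to Fernique, and a similar topological argument appears in [8].

**Lemma 1** *Let $K$ be compact and let $X\subseteq K$ be finite.*

*(a) If $m$ is a measure on $K$ and $R\ge\operatorname{diam}X$, then $\Gamma_n(X)\le2\max_{x\in X}G_m(x,R)$. In particular, $\Gamma_n(X)\le2\Gamma_n(K)$.*

*(b) The function $G_m(\cdot,R)$ is lower semicontinuous, and $\Gamma_n(K)$ is at most the supremum of $\Gamma_n$ over the finite subsets of $K$.*

*(c) If $\int G_\mu(x,\operatorname{diam}X)\,d\mu(x)\le A$ for every measure $\mu$ on $X$, then $\Gamma_n(X)\le A$.*

*(d) $\Gamma_n(K)\le\int_0^{\operatorname{diam}K}\mathcal N(K,r)^{1/n}\,dr$.*

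*(e) For measures $m,\nu$ on $K$ and $0\le a<R$,*
$$\int\!\!\int_a^R m(B(x,r))^{-1/n}\,dr\,d\nu(x)\ge\int_a^R\Big(\sup_y\nu(B(y,r))\Big)^{-1/n}dr.$$

*Proof.* (a) Push $m$ forward by a Borel nearest point map onto $X$. For $x\in X$, the new measure gives $B(x,2r)$ mass at least $m(B(x,r))$.

(b) If $m_j\to m$ weakly and $x_j\to x$, then $\limsup_j m_j(B(x_j,r))\le m(B(x,r))$. Fatou's lemma gives
$$G_m(x,R)\le\liminf_jG_{m_j}(x_j,R).\tag{2}$$
This proves lower semicontinuity. For the second claim, take increasing finite sets with dense union that contain a diametral pair of $K$. Apply (2) to a weakly convergent subsequence of nearly optimal measures on these sets.

(c) The sets $Z_x=\{\mu:G_\mu(x,\operatorname{diam}X)\le A\}$ are closed by (2), and the KKM lemma applies.

(d) Partition $X$ into at most $\mathcal N(K,r)$ sets $P$ of diameter at most $r$. For every measure $\mu$ on $X$,
$$\int\mu(B(x,r))^{-1/n}d\mu(x)\le\sum_P\mu(P)^{1-1/n}\le\mathcal N(K,r)^{1/n}.$$
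Integrate in $r$ and use (c) and (b).

(e) Use Jensen's inequality and the identity $\int m(B(x,r))\,d\nu(x)=\int\nu(B(y,r))\,dm(y)$. ∎

## Main Result

**Definition 4** *A metric space is* thin *if it is an $\mathbb R$-tree or is purely 2-unrectifiable. The latter means that every Lipschitz image in it of a subset of $\mathbb R^2$ has zero 2-dimensional Hausdorff measure.*

Every space of zero 2-dimensional Hausdorff measure is thin. In particular, so is every finite network with its length metric.

**Theorem 1** *Let $\mathbb M$ be compact with diameter $D$, and let $n\ge2$.*

*(a) If $\mathbb M$ is thin, then for every norm on $\mathbb R^n$ and every $H\in GS_n(\mathbb M)$,*
$$\operatorname{cond}(H)\ge\frac1{19}\,\frac{\Gamma_n(\mathbb M)}{D}.$$

*(b) If $\mathbb M$ is geodesic and $\Gamma_n(\mathbb M)<\infty$, then there is $H\in GS_n(\mathbb M)$ with*
$$\operatorname{cond}(H)\le1536\,\frac{\Gamma_n(\mathbb M)}{D}$$
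*for the maximum norm. For the Euclidean norm, this holds with an additional factor $\sqrt n$.*

Definition 1 allows $H$ to be unbounded. The next theorem includes this case and gives the exact scope of [9, Theorem 1] on compact, geodesic, thin spaces.

**Theorem 2** *Let $\mathbb M$ be compact, geodesic and thin, and let $n\ge2$. The following are equivalent.*

*(i) $GS_n(\mathbb M)\neq\emptyset$.*

*(ii) Some measure $m$ on $\mathbb M$ satisfies $G_m(x,1)<\infty$ for every $x\in\mathbb M$.*

*(iii) Every $F:\mathbb M\to\mathbb R^n$ has a regular Newton differential at each zero where it satisfies the error bound.*

The proofs also give a purely geometric statement.

**Theorem 3** *Let $n\ge2$.*

*(a) Every compact metric space $K$ with $\Gamma_n(K)<\infty$ is a Lipschitz image of a compact subset of $[0,1]^n$. This applies in particular when $\int_0^1\mathcal N(K,r)^{1/n}dr<\infty$.*

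*(b) A thin space $\mathbb M$ is a Lipschitz image of $[0,1]^n$ if and only if its length metric $d^*$ is finite, $(\mathbb M,d^*)$ is compact, and $\Gamma_n(\mathbb M,d^*)<\infty$.*

In the convergence theorems of [9, 10], invertible compatibility is an assumption. By Proposition 1, the closest earlier results are sufficient conditions for Lipschitz surjections.

- Hajłasz and Tyson [4] showed that compact quasiconvex doubling spaces are Lipschitz images of cubes of sufficiently high dimension.
- Badger and Schul [1] gave a cube packing condition in terms of the largest branching number and diameter in each generation of a tree of sets. It covers Assouad dimension less than $n$.
- The results of Balka and Keleti [2] give the conclusion of Theorem 3(a) when the upper box dimension is less than $n$.

Theorem 3(a) contains these dimension conditions and applies at the critical dimension without any homogeneity. Theorem 3(b) supplies a converse. To our knowledge, no necessary and sufficient condition was known for $n\ge2$, even for trees.

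Besides the KKM lemma and the Brunn–Minkowski inequality, we use two published results.

* **Extension** (hyperconvexity of complete $\mathbb R$-trees [5]). A 1-Lipschitz map from a subset of a metric space into a complete $\mathbb R$-tree has a 1-Lipschitz extension to the whole space.
* **Factorization** (Wenger and Young [12, Theorem 5 and its proof]). A 1-Lipschitz map $\varphi$ from a ball of $(\mathbb R^n,\|\cdot\|)$ into a purely 2-unrectifiable space can be written as $\pi\circ\psi$, where $\psi$ maps onto an $\mathbb R$-tree and both factors are 1-Lipschitz. The tree is the quotient of the ball by the pseudometric $\inf_\gamma\operatorname{length}(\varphi\circ\gamma)$.

Factorization is trivial for maps into an $\mathbb R$-tree, so it holds for every thin target.

## Weighted Trees

The link between measures and Lipschitz maps is a flow cost on finite trees. In this section and the next, $X$ is a finite metric space with at least two points.

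**Definition 5** *A* weighted tree over $X$ *is a finite rooted tree $T$ with leaf set $X$, in which the edge from each non-root vertex $v$ to its parent has a length $\ell_v\ge0$. Its path distance $d_T$ is required to satisfy $d_T\ge d$ on $X$. For a measure $\mu$ on $X$, let $\mu(v)$ be the mass of the leaves at or below $v$, and put*
$$\operatorname{cost}(T)=\max_\mu\sum_v\ell_v\,\mu(v)^{1-1/n}.$$

The sum is the usual branched transport cost with exponent $1-1/n$; see [13].

We always order the leaves so that those below any vertex are consecutive. A measure $\mu$ then divides $[0,1]$ into consecutive closed intervals $I_x$ of lengths $\mu(x)$. For a vertex $v$, the union $I_v$ of the intervals of its leaves is an interval of length $\mu(v)$. Its endpoints depend continuously on $\mu$.

The next proof uses the radii of [3] and a greedy selection in the manner of [7].

**Lemma 2** *There is a weighted tree $T$ over $X$ with $\operatorname{cost}(T)\le64\,\Gamma_n(X)$. Its vertices are labelled by points of $X$, each leaf by itself, and the length of each edge is the distance between the labels of its ends.*

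*Proof.* By (2), some measure $m$ attains $\Gamma_n(X)$. This number is finite, so $m$ has full support. Put $r_0\equiv\operatorname{diam}X$ and
$$r_k(x)=\min\{r\ge0: m(B(x,r))\ge4^{-nk}\},\qquad k\ge1.$$
These functions are 1-Lipschitz and nonincreasing in $k$, and $r_{k_*}\equiv0$ for some $k_*$. If $r<r_k(x)$, then $4^k\le m(B(x,r))^{-1/n}$. Summing a geometric series under the integral gives
$$\sum_{k\ge0}4^kr_k(x)=\int_0^{\operatorname{diam}X}\sum_{k:\,r<r_k(x)}4^k\,dr\le S:=\tfrac43\Gamma_n(X).\tag{3}$$

For each $k\le k_*$, scan $X$ in order of nondecreasing $r_k$. Keep a point $y$ unless a previously kept point lies within distance $2r_k(y)$ of it. Call the resulting set $X_k$. Then $X_0$ is a singleton and $X_{k_*}=X$. Every $x$ lies within $2r_k(x)$ of $X_k$, and the balls $B(y,r_k(y))$, $y\in X_k$, are disjoint. Moreover,
$$r_k(z)\ge r_k(y)/2\qquad\text{for }y\in X_k,\ z\in B(y,r_k(y)).\tag{4}$$
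Otherwise $z$ is scanned before $y$, and some point $y'$ kept before $y$ satisfies $d(z,y')\le2r_k(z)<r_k(y)$. Then $d(y,y')<2r_k(y)$, so $y$ would have been rejected.

The vertices of $T$ are the pairs $v=(k,y)$ with $y\in X_k$. Such a vertex has label $y$ and level $k(v)=k$. For $k\ge1$, choose as its parent a vertex $(k-1,y')$ with $d(y,y')\le2r_{k-1}(y)$, and put $\ell_v=d(y,y')$. Retain only the vertices of level $k_*$ and their ancestors.

We first bound the total length of each level. For $v=(k,y)$ and $z\in B(y,r_k(y))$, (4) gives
$$\ell_v\le2\big(r_{k-1}(z)+r_k(y)\big)\le6r_{k-1}(z).$$
Integrating over the disjoint balls yields $4^{-nk}\sum_{k(v)=k}\ell_v\le6\int r_{k-1}\,dm$. By (3),
$$\sum_v4^{-(n-1)k(v)}\ell_v\le24S.\tag{5}$$

Next, fix a leaf $x$, and let $\lambda_k$ be the length of the edge of level $k$ on its path from the root. Since $r_{k-1}$ is 1-Lipschitz,
$$\lambda_k\le2r_{k-1}(x)+2\sum_{i>k}\lambda_i.$$
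Hence $P(x)=\sum_k4^k\lambda_k$ satisfies $P(x)\le8S+\frac23P(x)$, that is, $P(x)\le24S$.

Finally, $t^{1-1/n}\le4^kt+4^{-(n-1)k}$ for all $t\ge0$. Together with (5), this gives
$$\sum_v\ell_v\mu(v)^{1-1/n}\le\int P\,d\mu+24S\le48S=64\,\Gamma_n(X)$$
for every $\mu$. ∎

**Lemma 3** *Every weighted tree $T$ over $X$ satisfies $\Gamma_n(X)\le\sqrt2\operatorname{diam}X+8\operatorname{cost}(T)$.*

*Proof.* Fix a measure $\mu$ on $X$. Define $g:\mathbb R/\mathbb Z\to X$ almost everywhere by $g=x$ on $I_x$. The edge above $v$ separates $g(\theta)$ from $g(\theta+s)$ when exactly one of $\theta$ and $\theta+s$ lies in $I_v$. Thus
$$\int_0^1d(g(\theta),g(\theta+s))\,d\theta\le2\sum_v\ell_v\min\{\mu(v),|s|\}.$$

For $0<t\le\frac12$, let $R_t(x)=\min\{r\ge0:\mu(B(x,r))\ge t\}$. The open ball of radius $R_t(x)$ about $x$ has mass at most $t$. So $d(g(\theta),g(\theta+s))\ge R_t(g(\theta))$ for a set of $s\in[-t,t]$ of length at least $t$. Integrating over $s$ and $\theta$ gives
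$$\int R_t\,d\mu\le4\sum_v\ell_v\min\{\mu(v),t\}.\tag{6}$$

For $0<a\le1$ we have
$$a^{-1/n}\le2^{1/n}+\frac1n\int_0^{1/2}\mathbf 1_{\{a<t\}}\,t^{-1-1/n}dt.$$
Since $\mu(B(x,r))<t$ exactly when $r<R_t(x)$, every $x$ in the support of $\mu$ satisfies
$$G_\mu(x,\operatorname{diam}X)\le\sqrt2\operatorname{diam}X+\frac1n\int_0^{1/2}R_t(x)\,t^{-1-1/n}dt.$$
Integrate with respect to $\mu$, and use (6) together with
$$\frac1n\int_0^\infty\min\{a,t\}\,t^{-1-1/n}dt=\frac n{n-1}a^{1-1/n}\le2a^{1-1/n}.$$
The resulting bound is $\sqrt2\operatorname{diam}X+8\operatorname{cost}(T)$. Lemma 1(c) completes the proof. ∎

## Packing

We now show that the cost of a tree measures the room its leaves need in $\mathbb R^n$.

**Lemma 4** *Let $T$ be a weighted tree whose leaves lie within distance $L$ of the root. Suppose there are points $u_x\in\mathbb R^n$ with $\|u_x\|\le L$ and $\|u_x-u_y\|\ge d_T(x,y)$ for all $x,y\in X$. Then $\operatorname{cost}(T)\le2L$.*

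*Proof.* Let $\mathbb B$ be the closed unit ball, and normalize volume so that $|\mathbb B|=1$. For each vertex $v$, put
$$A_v=\bigcup_{x\text{ at or below }v}\big(u_x+d_T(x,v)\mathbb B\big),\qquad\rho_v=|A_v|^{1/n}.$$
If $p$ is not a leaf, then $A_p$ is the union of the sets $A_v+\ell_v\mathbb B$ over the children $v$ of $p$. Leaves $x,y$ below different children satisfy $\|u_x-u_y\|\ge d_T(x,p)+d_T(y,p)$, so these sets overlap only in null sets. The Brunn–Minkowski inequality gives
$$\rho_p^n\ge\sum_{v\text{ child of }p}(\rho_v+\ell_v)^n.$$

Fix $\mu$. We claim that $\sum\ell_w\mu(w)^{1-1/n}\le\rho_p\,\mu(p)^{1-1/n}$, where the sum is over the vertices $w$ strictly below $p$. This is clear for leaves. If it holds for the children of $p$, then the sum is at most
$$\sum_{v\text{ child of }p}(\rho_v+\ell_v)\mu(v)^{1-1/n}\le\rho_p\,\mu(p)^{1-1/n},$$
by Hölder's inequality. At the root, $A_p\subseteq2L\mathbb B$, so $\rho_p\le2L$. ∎

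For the converse we place the leaves in nested cubes, as in [1, 4]. The difficulty is that subtrees may have arbitrary relative sizes, and rounding these sizes could lose a constant factor in every generation. We avoid this loss by choosing all sizes at once with the KKM lemma.

**Lemma 5** *If $T$ is a weighted tree and $L>6\operatorname{cost}(T)$, then there are points $u_x\in[-L,L]^n$ with $\|u_x-u_y\|_\infty\ge d_T(x,y)$ for all $x,y\in X$.*

*Proof.* After lengthening the edges slightly, we may assume that all $\ell_v>0$. A *cell of generation $j\ge0$* is an interval $[i2^{-nj},(i+1)2^{-nj}]\subseteq[0,1]$ with $i$ an integer.

*Step 1: an average estimate.* Fix $\mu$. Call $\theta\in[0,1]$ *generic* if it is not an endpoint of a cell or of an interval $I_v$. For generic $\theta\in I_v$, let $k_v(\theta)$ be the first generation in which the cell containing $\theta$ lies inside $I_v$.

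If $k_v(\theta)>j$, then $\theta$ is within $2^{-nj}$ of an endpoint of $I_v$. Suppose $a=\mu(v)>0$, and let $j_0\ge0$ be the least integer with $2^{-nj_0}\le a$. Then
$$\int_{I_v}2^{k_v(\theta)}d\theta\le a+\sum_{j\ge0}2^j\min\{a,2\cdot2^{-nj}\}\le a2^{j_0}+4\cdot2^{-(n-1)j_0}\le6a^{1-1/n}.$$
Here $n\ge2$ is used to sum the series. Multiplying by $\ell_v$ and summing over $v$ shows that some generic $\theta$ satisfies
$$\sum_{v:\,\theta\in I_v}\ell_v2^{k_v(\theta)}\le L.\tag{7}$$

*Step 2: one measure for all leaves.* A *chain* for a leaf $x$ assigns a cell $J_v$, of some generation $k_v$, to each non-root vertex $v$ on the path from the root to $x$. We require the cells to be nested along the path, possibly with repetitions, and $\sum_v\ell_v2^{k_v}\le L$. There are finitely many chains, since all $\ell_v>0$.

Let $Z_x$ be the set of $\mu$ for which some chain for $x$ satisfies $J_v\subseteq I_v$ at all its vertices. It is a finite union of closed sets. By Step 1, every $\mu$ lies in $Z_x$ for the leaf $x$ with $\theta\in I_x$, and this leaf has $\mu(x)>0$.

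The KKM lemma now gives a measure $\mu\in\bigcap_xZ_x$, which we fix. For each $x$, choose a generic point $\theta_x$ in the smallest cell of its chain. Then $\theta_x\in I_x$, and $\theta_x$ satisfies (7).

*Step 3: the points.* Identify the $2^n$ digits in base $2^n$ with the vectors of $\{-1,1\}^n$. Let $\sigma_1(x),\sigma_2(x),\dots$ be the digits of $\theta_x$.

Let $V_j(x)$ be the set of non-root vertices $v$ for which $I_v$ contains the generation $j$ cell of $\theta_x$, and put $V_{-1}(x)=\emptyset$. These sets increase to the set of non-root vertices on the path to $x$. The set $V_j(x)$ depends only on the first $j$ digits of $\theta_x$. Define
$$\delta_j(x)=\sum_{v\in V_j(x)\setminus V_{j-1}(x)}\ell_v,\qquad t_j(x)=2^{-j}\Big(L-\sum_{0\le i<j}2^i\delta_i(x)\Big),\qquad u_x=\sum_{j\ge1}t_j(x)\sigma_j(x).$$
By (7), $0\le t_j(x)\le2^{-j}L$, so $\|u_x\|_\infty\le L$. Also $t_j-2t_{j+1}=\delta_j$, and summing this identity gives
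$$t_j(x)-\sum_{i>j}t_i(x)=\sum_{i\ge j}\delta_i(x).\tag{8}$$

Let $x\ne y$, and let $j$ be the first position at which their digits differ. Then $t_i(x)=t_i(y)$ for $i\le j$. In a coordinate where $\sigma_j(x)$ and $\sigma_j(y)$ differ, (8) yields
$$\|u_x-u_y\|_\infty\ge2t_j(x)-\sum_{i>j}\big(t_i(x)+t_i(y)\big)=\sum_{i\ge j}\big(\delta_i(x)+\delta_i(y)\big).$$
The set $V_{j-1}(x)=V_{j-1}(y)$ consists of common ancestors of $x$ and $y$. The last sum therefore includes every edge between $x$ and $y$, and is at least $d_T(x,y)$. ∎

## Proofs of the Theorems

**Proposition 2** *Let $K$ be compact, suppose $\Gamma_n(X)\le A<\infty$ for all finite $X\subseteq K$, and put $L=384A$. Give $\mathbb R^n$ the maximum norm.*

*(a) $K$ is a 1-Lipschitz image of a compact subset of $[-L,L]^n$.*

*(b) Suppose $K$ lies in a compact geodesic space $\mathbb M$, and let $o\in K$. Then there is a 1-Lipschitz $\varphi:\mathbb R^n\to\mathbb M$ with $K\subseteq\varphi([-L,L]^n)$ and $\varphi(u)=o$ for $\|u\|_\infty\ge3L$.*

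*Proof.* We may assume that $K$ is not a singleton. Take a finite $X\subseteq K$ with at least two points, and $L'>L$. Lemmas 2 and 5 give a labelled tree $T$ and points $u_x\in[-L',L']^n$. We will let $X$ run through increasing finite sets with dense union, while $L'\downarrow L$.

(a) A subsequence of the sets $\{(u_x,x):x\in X\}$ converges in the Hausdorff metric. The limit is the graph of the required surjection.

(b) Assume $o\in X$, and regard $T$ as a compact $\mathbb R$-tree. Send each $u_x$ to $x\in T$, and send every $u$ with $\|u\|_\infty\ge3L'$ to $o\in T$. This map is 1-Lipschitz, because $d_T(x,o)\le\|u_x-u_o\|_\infty\le2L'$. Extend it to a 1-Lipschitz map $\mathbb R^n\to T$.

Compose the extension with the 1-Lipschitz map $T\to\mathbb M$ that sends vertices to their labels and edges to geodesics. By the Arzelà–Ascoli theorem, a subsequence of these compositions converges locally uniformly. The limit has the stated properties. ∎

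**Proposition 3** *Let $\psi$ be a 1-Lipschitz map from a closed ball of radius $L$ in $(\mathbb R^n,\|\cdot\|)$ onto an $\mathbb R$-tree. Let $\pi$ be a 1-Lipschitz map from this tree onto $K$. Then $\Gamma_n(K)\le19L$.*

*Proof.* Centre the ball at $0$. Given a finite $X\subseteq K$ with at least two points, choose $u_x$ with $\pi(\psi(u_x))=x$. The points $\psi(u_x)$ span a finite tree of diameter at most $2L$. Root it at the midpoint of a diameter, and attach a leaf $x$ to each $\psi(u_x)$ by an edge of length zero.

This is a weighted tree over $X$ to which Lemma 4 applies. Lemma 3 gives $\Gamma_n(X)\le2\sqrt2L+16L\le19L$. Conclude with Lemma 1(b). ∎

*Proof of Theorem 1.* (a) We may assume that $\operatorname{cond}(H)<\infty$. By Proposition 1 and rescaling, $\mathbb M$ is a 1-Lipschitz image of a ball of radius $D\operatorname{cond}(H)$. Apply factorization and Proposition 3.

(b) By Lemma 1(a), Proposition 2(b) applies to $K=\mathbb M$ with $L=768\,\Gamma_n(\mathbb M)$. Choose a right inverse of $\varphi$ with values in $[-L,L]^n$. Proposition 1 gives $H$ with $\|H^{-1}\|\le1$ and $\sup\|H\|_\infty\le2L$. For the Euclidean norm, $\varphi$ is still 1-Lipschitz and $\sup\|H\|_2\le2\sqrt nL$. ∎

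*Proof of Theorem 2.* (i)⇒(ii). Proposition 1 gives a Lipschitz surjection $\varphi:\mathbb R^n\to\mathbb M$. By factorization and Proposition 3, each $K_j=\varphi(j\mathbb B)$, $j\ge1$, has $\Gamma_n(K_j)<\infty$. Choose a measure $m_j$ on $K_j$ with $G_{m_j}(\cdot,1)$ finite on $K_j$. Then $m=\sum_j2^{-j}m_j$ satisfies (ii).

(ii)⇒(iii). Suppose $F(\bar x)=0$ and $\|F(x)\|\ge c\,d(x,\bar x)$ near $\bar x$. Let $D=\operatorname{diam}\mathbb M$. The sets $K_j=\{x:G_m(x,D)\le j\}$ are compact, increase to $\mathbb M$, and contain $\bar x$ for large $j$.

For these $j$, Lemma 1(a) and Proposition 2(b) give maps that cover $K_j$ and equal $\bar x$ outside a cube. Translate the cubes far apart and glue the maps. After rescaling and translating, we obtain a surjection $\varphi:\mathbb R^n\to\mathbb M$ that is 1-Lipschitz for the given norm and equals $\bar x$ on $D\mathbb B$. Let $H_{\bar x}$ be a mapping associated with $\varphi$ by Proposition 1.

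For $x\ne\bar x$ near $\bar x$, put $\delta=d(x,\bar x)$, and let $\gamma:[0,\delta]\to\mathbb M$ be a geodesic from $x$ to $\bar x$. Replace $\varphi(u)$ by $\gamma(\|u\|)$ on $\delta\mathbb B$. The new map is again a 1-Lipschitz surjection. It has a right inverse with
$$s(x)=0,\qquad s(\bar x)=-\delta F(x)/\|F(x)\|.$$
Let $H_x$ be the mapping from Proposition 1, multiplied by $\|F(x)\|/\delta$. Then $H_x(x,\bar x)=-F(x)$ and $\|H_x^{-1}\|\le1/c$.

(iii)⇒(i). Apply (iii) to $F(x)=d(x,\bar x)e_1$ for any $\bar x$. ∎

*Proof of Theorem 3.* Part (a) follows from Lemma 1(a), Lemma 1(d) and Proposition 2(a).

For (b), rescale a Lipschitz surjection from the cube so that it is 1-Lipschitz, and factor it as $\pi\circ\psi$. The tree is compact and geodesic, so $\pi$ is also 1-Lipschitz into $(\mathbb M,d^*)$. Hence $d^*$ is finite, $(\mathbb M,d^*)$ is compact, and Proposition 3 applies.

Conversely, the compact length space $(\mathbb M,d^*)$ is geodesic. Apply Lemma 1(a) and Proposition 2(b) to it, and use $d\le d^*$. ∎

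## Networks

For measures whose ball masses are comparable at all centres, Lemma 1(e) evaluates $\Gamma_n$ up to constants. We write $\asymp$ for two-sided bounds of this kind.

**Example 1** *Let $\mathbb M$ be the grid network with vertices $\{0,\dots,N\}^p$ and unit edges, where $N\ge2$. For the Euclidean or the maximum norm,*
$$\inf_{H\in GS_n(\mathbb M)}\operatorname{cond}(H)\asymp\begin{cases}N^{p/n-1},&2\le n<p,\\ \log N,&n=p,\\ 1,&n>p,\end{cases}$$
*with constants depending only on $n$ and $p$.*

*Proof.* The diameter is $pN$. Normalized length gives every ball of radius $r\le pN$ a mass comparable to $N^{-p}\max\{r,r^p\}$. Use this measure as $m$ in Definition 3 and as $\nu$ in Lemma 1(e). This gives
$$\Gamma_n(\mathbb M)\asymp N^{p/n}\int_0^{pN}\max\{r,r^p\}^{-1/n}dr.$$
Now apply Theorem 1. ∎

The solid Euclidean square admits condition number $1$: in Proposition 1, take $\varphi$ to be the nearest point projection and $s$ the inclusion. The factor $\log N$ for two equations on the planar grid is therefore the price of requiring the steps to land on the network.

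## Critical Trees

**Example 2** *For $\beta>0$, consider the rooted tree in which every vertex has $2^n$ children and the edges of generation $k\ge1$ have length $\ell_k=2^{-k}k^{-\beta}$. Let $T_\beta$ be its completion. As $r\to0$,*
$$\mathcal N(T_\beta,r)\asymp r^{-n}\log^{-n\beta}(1/r).$$
*Thus every $T_\beta$ is compact, with box dimension $n$ and zero $n$-dimensional Hausdorff measure. However, $GS_n(T_\beta)\ne\emptyset$ if and only if $\beta>1$.*

*Proof.* The $2^{nk}$ subtrees rooted in generation $k$ have height at most $\ell_k$ and mutual distances at least $2\ell_k$. The edges above them have total length $O(2^{nk}\ell_k)$, since $n\ge2$. This gives the covering estimate. For $\beta>1$, Lemma 1(d) and Theorem 1(b) give existence. This half of the example is also accessible by the packing method of [1].

Now let $\beta\le1$, and suppose that $m$ satisfies Theorem 2(ii). The ends of $T_\beta$ form a Cantor set, which is covered by the closed sets $\{G_m(\cdot,1)\le j\}$. By Baire's theorem, $G_m(\cdot,1)$ is bounded on the ends below some vertex, say of generation $h$.

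Let $\nu$ be the uniform measure on these ends. For $k\ge h$, every ball of radius $r<\ell_k$ has $\nu$-measure at most $2^{-n(k-h)}$. Lemma 1(e) gives
$$\int G_m(x,1)\,d\nu(x)\ge\sum_{k>h}2^{k-h}(\ell_k-\ell_{k+1})\ge2^{-h-1}\sum_{k>h}k^{-\beta}=\infty,$$
a contradiction. ∎

## Inexact Steps

One might try to avoid these obstructions by dropping (1) and asking only that a step depend Lipschitz continuously on the residual. The same estimates determine how accurately such a step can reach all nearby points.

**Proposition 4** *Let $\mathbb M$ be compact, geodesic and thin, with diameter $D$. Suppose it carries a measure $\nu$ with $\nu(B(y,r))\asymp r^Q$ for all $y$ and $0<r\le D$. Fix $x\in\mathbb M$, $0<\rho\le D$ and $0<\varepsilon\le\frac12$.*

*Let $\kappa(\varepsilon)$ be the infimum of the numbers $\kappa\ge1$ for which some $\kappa$-Lipschitz map $\rho\mathbb B\to\mathbb M$ has an image within distance $\varepsilon\rho$ of every point of $B(x,\rho)$. Then*
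$$\kappa(\varepsilon)\asymp\int_\varepsilon^1t^{-Q/n}dt,$$
*with constants independent of $x$, $\rho$ and $\varepsilon$.*

*Proof.* Let $K$ be the image of such a map. Factorization and Proposition 3 give a measure $m$ on $K$ with $G_m(\cdot,\operatorname{diam}K)\le20\kappa\rho$ on $K$. For $y\in B(x,\rho)$, choose $y'\in K$ with $d(y,y')\le\varepsilon\rho$. Then
$$\int_{\varepsilon\rho}^\rho m(B(y,r))^{-1/n}dr\le G_m(y',\rho)\le21\kappa\rho.$$
Lemma 1(e), applied to the normalized restriction of $\nu$ to $B(x,\rho)$, gives the lower bound.

For the upper bound, let $X$ be a maximal $\varepsilon\rho$-separated subset of $B(x,\rho)$. The assumption on $\nu$ gives $\mathcal N(X,r)\le C(\rho/\max\{r,\varepsilon\rho\})^Q$ for $r\le2\rho$. By Lemma 1(d),
$$\Gamma_n(X)\le C'\rho\int_\varepsilon^1t^{-Q/n}dt.$$
Apply Lemma 1(a) and Proposition 2(b) with $K=X$, and rescale. ∎

On such a space, let $Q\ge n$ and let $F:\mathbb M\to\mathbb R^n$ be $a$-Lipschitz. Suppose a method for the equation $F(\cdot)=F(y)$ moves from $x$ to $S_x(F(y)-F(x))$, where $S_x$ is $b$-Lipschitz and does not depend on $y$. Apply Proposition 4 to $v\mapsto S_x(av)$. For every $x$ and every $0<\rho\le D$, some $y\in B(x,\rho)$ satisfies
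$$d\big(S_x(F(y)-F(x)),y\big)\ge e^{-C\max\{1,ab\}}\rho,$$
where $C$ depends only on the space and on $(\mathbb R^n,\|\cdot\|)$. So no such method has a one-step error that is $o(d(x,y))$ uniformly in the solution $y$.

## Conclusions

On compact, geodesic, thin spaces and for $n\ge2$, a majorizing measure integral decides whether the framework of [9] is available. It also determines the best condition number up to constants. Thinness cannot be omitted: the solid cube $[0,1]^n$ has $\Gamma_n=\infty$ and admits condition number $1$. Neither can $n\ge2$, as the interval shows.

The upper bounds establish the sharpness of the lower bounds and are not proposed as algorithms. The mappings $H$ they produce need not be continuous, and the differential in Theorem 2(iii) is built using the zero. For the Euclidean norm, we do not know whether the factor $\sqrt n$ in Theorem 1(b) can be removed.

## References

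[1] M. Badger and R. Schul. Square Packings and Rectifiable Doubling Measures. *Discrete Analysis*, 2025.

[2] R. Balka and T. Keleti. Lipschitz Images and Dimensions. *Adv. Math.*, 446, 2024.

[3] W. Bednorz. A Theorem on Majorizing Measures. *Ann. Probab.*, 34:1771–1781, 2006.

[4] P. Hajłasz and J. T. Tyson. Sobolev Peano Cubes. *Michigan Math. J.*, 56:687–702, 2008.

[5] W. A. Kirk. Hyperconvexity of ℝ-trees. *Fund. Math.*, 156:67–72, 1998.

[6] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fund. Math.*, 14:132–137, 1929.

[7] J.-H. Lin and J. S. Vitter. Approximation Algorithms for Geometric Median Problems. *Inform. Process. Lett.*, 44:245–249, 1992.

[8] M. Mendel and A. Naor. Ultrametric Skeletons. *Proc. Natl. Acad. Sci. USA*, 110:19256–19262, 2013.

[9] T. Pinta. Newton-type Methods in Abstract Metric Spaces. Poster, Workshop on Nonsmooth Optimization and Applications (NOPTA), Antwerp, 2024.

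[10] T. Pinta. A Newton-Kantorovich Inverse Function Theorem in Quasi-Metric Spaces. arXiv:2510.23431, 2025.

[11] M. Talagrand. Sample Boundedness of Stochastic Processes under Increment Conditions. *Ann. Probab.*, 18:1–49, 1990.

[12] S. Wenger and R. Young. Lipschitz Homotopy Groups of the Heisenberg Groups. *Geom. Funct. Anal.*, 24:387–402, 2014.

[13] Q. Xia. Optimal Paths Related to Transport Problems. *Commun. Contemp. Math.*, 5:251–279, 2003.
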